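\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage,enumitem,tcolorbox}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\tcolorboxenvironment{theorem}{colback=black!5,colframe=black!5}
\tcolorboxenvironment{lemma}{colback=black!5,colframe=black!5}
\tcolorboxenvironment{proposition}{colback=black!5,colframe=black!5}
\tcolorboxenvironment{corollary}{colback=black!5,colframe=black!5}

\newcommand{\defn}{\coloneqq}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Alphabet}{\mathcal{A}}
\newcommand{\Info}{\operatorname{Info}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
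\newcommand{\Lat}{\mathsf{L}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\Umass}{\mathsf{U}}
\newcommand{\Gmass}{\mathsf{G}}
\newcommand{\Kfun}{\mathsf{K}}
\newcommand{\Jfun}{\mathsf{J}}
\newcommand{\qdens}{\mathsf{q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ErrMask}{\overline{\mathcal{E}}_{\mathrm{mask}}}
\newcommand{\ugc}{\textsf{UGC}}
\newcommand{\igc}{\textsf{IGC}}

\begin{document}

\begin{center}
{\Large\bfseries The latent geometry of discrete diffusion:\\[2pt]
An inverse theorem for growth complexity\\[2pt]
and the extremality of masking}

\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The number of steps used by a discrete diffusion sampler is governed by a
growth complexity, an integral of information curvature along the noising
path. Each noising mechanism has its own such integral. We ask which
distributions make these integrals small, and how the integrals compare.
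Both questions lead to the \emph{latent complexity} of a random vector $Z$:
the infimum, over latent variables $W$, of the information in $W$ about $Z$
plus the total correlation of $Z$ given $W$. Our main result is an inverse
theorem. The aggregate unmasking growth complexity (\ugc) equals the latent
complexity up to a factor of $14$, in every dimension and over every finite
alphabet. A multiscale version gives a dimension-free stability theorem for
Shearer's inequality. We deduce that on every target, masking is the hardest
noise for untuned schedules, up to a constant. The aggregate interaction
growth complexity (\igc) of any product reference is at most $20$ times the
\ugc. Analogous bounds hold for one-hot Gaussian diffusion, and for arbitrary
coordinatewise noise run with randomly offset clocks. These guarantees can be
exponentially smaller than those based on total correlation or dual total
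correlation. Conversely, if the single-site conditional probabilities of the
target are bounded below, then masking and all product references have the
same aggregate complexity, up to a factor depending only on that bound.
\end{abstract}

\section{Introduction}

A discrete diffusion model generates a string of $d$ symbols by starting from
noise and revising all positions in
parallel~\cite{Hoo21,Aus21,Lou24,Sah24}. Each revision treats the positions as
conditionally independent, and the dependence neglected in this way determines
how many revisions are needed. Three noising mechanisms are in wide use.
Masking erases symbols. Product-reference noise replaces them with draws from
a fixed law, such as the uniform one. Gaussian noise perturbs a vector
encoding of them.

Wainwright~\cite{Wai26a,Wai26b} showed that the discretization errors of the
first two mechanisms are described by path integrals, called the unmasking
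growth complexity (\ugc) and the interaction growth complexity (\igc). Each is
bounded in terms of the total correlation ($\TC$) and of the dual total
correlation ($\DTC$) of the target, and each can be far smaller than both.

\subsection{Our contributions}

A path integral measures the difficulty of one target under one mechanism. It
does not describe the easy targets, and it does not relate one mechanism to
another. The latter issue is raised at the close of the paper~\cite{Wai26b}.
We therefore study two questions.

\begin{quote}
\textbf{Q1:} What is the structure of a distribution with small growth
complexity?

\smallskip
\textbf{Q2:} On a fixed target, how do different noising mechanisms compare?
\end{quote}

Two sources of small complexity are familiar: the target may be close to a
product distribution, or it may be a mixture of few product distributions. We
answer \textbf{Q1} by showing that for masking, every example is a combination
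of these two. Writing $\Umass(Z)$ for the aggregate \ugc,
Theorem~\ref{ThmInverse} gives
\begin{align}
\label{EqnIntro}
\Umass(Z) \;\leq\; \inf_W \big\{ \Info(Z;W) + \TC(Z \mid W) \big\}
\;\leq\; 14 \, \Umass(Z).
\end{align}
There is no additive error, and no dependence on the dimension or the
alphabet. The proof builds the latent variable $W$ out of \emph{guesses}: a
position is hidden, and a fresh symbol is drawn for it from its conditional
law given a random part of the context.

The middle term in~\eqref{EqnIntro} does not refer to any noising process,
which makes it the right tool for \textbf{Q2}. Theorem~\ref{ThmCompare} shows
that it controls the discretization error of every coordinatewise mechanism
that releases information at a regular rate. In particular, the aggregate
\igc{} of \emph{every} product reference $\nu$ satisfies
\begin{align*}
\Gmass_\nu(Z) \;\leq\; 20 \, \Umass(Z) \qquad \mbox{for every target $Z$.}
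\end{align*}
Hence any step bound for masking that is proved through its aggregate
complexity also holds for uniform diffusion. The same is true for one-hot
Gaussian diffusion. Theorem~\ref{ThmConverse} supplies a converse, which
extends the inverse theorem to the \igc. It shows that a reference can improve
on masking by more than a constant factor only when the target has very small
conditional probabilities.

\subsection{Related work}

Chen, Cong and Li~\cite{CCL25} and Lavenant and Zanella~\cite{LZ25} expressed
the error of masked sampling in terms of an information curve. Dmitriev, Huang
and Wei~\cite{DHW26a} bounded it by an effective total correlation, a weighted
integral of this curve that is closely related to the aggregate
\ugc~\cite{Wai26a}. For the other mechanisms, the best structural guarantees
that we know of are in terms of $\min\{\TC,\DTC\}$ for product
references~\cite{Wai26b}, and in terms of $\DTC$ for uniform, remasking and
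Gaussian diffusion~\cite{DHW26b,CW26}. Chen and Wang~\cite{CW26} also
separated masking from uniform and Gaussian diffusion on a family of random
empirical measures, in a query model with approximate scores. Our comparison
concerns the standard samplers, and holds for all targets. The regularity
condition behind it is modeled on the reverse data-processing inequality
in~\cite[Lemma 4]{Wai26b}.

The closest precedent for the inverse theorem is due to Austin~\cite{Aus20}.
He proved that if $\DTC \leq \delta^3 d$, then the law is a low-information
mixture of measures that are on average within $2\delta$ of products, in the
normalized Hamming transport distance. That implication has no converse, since
a measure close to a product can have large $\DTC$. We assume less, because
$\Umass \leq \DTC$. We also obtain closeness in relative entropy, and our
conclusion is equivalent to our hypothesis. Stability for Shearer-type
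inequalities with dimension-dependent constants was proved by Ellis et
al.~\cite{EFKY16}. Other decompositions into weakly dependent pieces include
the pinning lemma~\cite{Mon08,RT12} and Eldan's entropy-efficient
decomposition~\cite{Eld20}. The latent complexity itself is a Lagrangian form
of the relaxed Wyner common information~\cite{Wyn75,GS19}. Our proof is a
decrement argument in the spirit of Austin~\cite{Aus18}, organized around a
penalized minimizer as in Gowers et al.~\cite{GGMT25}. The new ingredient is
the use of guesses to produce the decrement.

\section{Overview: Latent complexity and sampling}
\label{SecOverview}

Throughout, $Z = (Z_1, \ldots, Z_d)$ takes values in $\Alphabet^d$ for a
finite alphabet with $|\Alphabet| \geq 2$, and logarithms are natural. We
write $\Ent$ for entropy, $\Info$ for mutual information, and
$\sigma(\lambda) \defn e^\lambda/(1+e^\lambda)$. The conditional total
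correlation and the dual total correlation~\cite{Wat60,Han78} are
\begin{align*}
\TC(Z \mid W) \defn \sum_{i=1}^d \Ent(Z_i \mid W) - \Ent(Z \mid W),
\qquad
\DTC(Z) \defn \Ent(Z) - \sum_{i=1}^d \Ent(Z_i \mid Z_{-i}).
\end{align*}
For vectors that are not discrete, we use the equivalent form
$\TC(X \mid W) = \sum_i \Info(X_i; X_{<i} \mid W)$.

\subsection{Coordinatewise noise and product samplers}

A \emph{noising process} assigns to each coordinate $i$ a trajectory
$(X_{\lambda,i})_{\lambda \in \real}$ in a standard Borel space. The
trajectory is generated from $Z_i$ with its own independent randomness, and it
is a Markov process as $\lambda$ decreases from the clean endpoint
$X_{\infty,i} = Z_i$. We consider four examples.

\begin{itemize}[leftmargin=1.2em,itemsep=2pt]
\item \emph{Masking.} The variable $X_{\lambda,i}$ equals $Z_i$ with
probability $\sigma(\lambda)$, and is blank otherwise.
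\item \emph{Product reference $\nu$.} The variable $X_{\lambda,i}$ equals
$Z_i$ with probability $s = \sqrt{\sigma(\lambda)}$, and is otherwise drawn
from a law $\nu_i$. Thus $\lambda$ is the log-odds of the squared reliability,
as in~\cite{Wai26b}. We allow $\nu_i$ to charge finitely many extra symbols
outside $\Alphabet$, which covers hybrids of masking and uniform noise.
\item \emph{One-hot Gaussian.} We set $X_{\lambda,i} = t \, e_{Z_i} + B_{t,i}$
at $t = \log(1+e^\lambda)$, where $B_{\cdot,i}$ is a standard Brownian motion
in $\real^{\Alphabet}$.
\item \emph{Offset clocks.} Given any noising process $X'$, we set
$X_{\lambda,i} = (\theta_i, X'_{\lambda+\theta_i,i})$, where the $\theta_i$
are independent with the logistic density $\sigma'$. Noise levels that vary
from token to token are used in diffusion forcing~\cite{Che24}.
\end{itemize}

On a grid $\lambda_0 < \cdots < \lambda_N$, the \emph{product sampler} starts
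from the product of the marginals of $X_{\lambda_0}$. It then replaces each
exact transition, including the last one from $X_{\lambda_N}$ to $Z$, by the
product of its one-coordinate marginals. Each step needs only the single-site
posteriors of $Z$. By the chain rule and data processing, the output
$\widehat Z$ satisfies
\begin{align}
\label{EqnPathKL}
\KL(\Prob_Z \| \Prob_{\widehat Z}) \leq \TC(X_{\lambda_0})
+ \sum_{j=0}^{N-1} \TC(X_{\lambda_{j+1}} \mid X_{\lambda_j})
+ \TC(Z \mid X_{\lambda_N}).
\end{align}
We focus on untuned grids $\lambda_j = \lambda_0 + j\rho$. For these, the
middle sum is at most the \emph{discretization error}
\begin{align}
\label{EqnErr}
\Err(\rho, \lambda_0) \defn \sum_{j \in \mathbb{Z}}
\TC(X_{\lambda_{j+1}} \mid X_{\lambda_j}).
\end{align}
We write $\ErrMask(\rho)$ for this error under masking, averaged over a shift
$\lambda_0$ that is uniform on $[0,\rho]$.

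\subsection{The two growth complexities}

Let $S_t \subseteq [d]$ contain each index independently with probability $t$.
Random sets are always independent of the other variables, and an expectation
in front of an entropy or an information is taken over them. The
\emph{information curve} and the aggregate \ugc{} are
\begin{align}
\label{EqnUGC}
h(t) \defn \sum_{i=1}^d \Exs \Info\big(Z_i; Z_{S_t \setminus i}\big),
\qquad
\Umass(Z) \defn \int_0^1 t(1-t) \, h'(t) \, dt.
\end{align}
The curve $h$ is a polynomial that is nondecreasing on $[0,1]$, with
$h(0)=0$. The number $\Umass(Z)$ measures the cost of untuned masking, in the
sense that
\begin{align}
\label{EqnMaskErr}
\tfrac{1}{3} \rho \, \Umass(Z) \;\leq\; \ErrMask(\rho) \;\leq\;
\rho \, \Umass(Z) \qquad \mbox{for all $\rho \in (0,1]$.}
\end{align}
We verify this fact in Appendix~\ref{AppMask}. For a product reference $\nu$,
set $C_i(\xi,\eta) \defn \Info(X_{\xi,i}; X_{\eta,-i})$, which is a smooth
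function on $\real^2$. By~\cite[Lemma 3]{Wai26b}, the \igc{} density and the
aggregate \igc{} are given by
\begin{align}
\label{EqnIGC}
\qdens(\lambda) = \sum_{i=1}^d \partial_1 \partial_2 C_i(\lambda,\lambda),
\qquad
\Gmass_\nu(Z) = \int_{-\infty}^\infty \qdens(\lambda) \, d\lambda.
\end{align}

\subsection{Introducing the latent complexity}
\label{SecLatent}

A \emph{latent variable} is any finite-valued $W$ that is jointly distributed
with $Z$. For a price $\tau \geq 1$, we define
\begin{align}
\label{EqnLatent}
\Lat_\tau(Z) \defn \inf_W \big\{ \tau \Info(Z;W) + \TC(Z \mid W) \big\},
\end{align}
and we call $\Lat(Z) \defn \Lat_1(Z)$ the \emph{latent complexity}. Any choice
of $W$ gives an upper bound on it, as two examples illustrate.

\paragraph{Mixtures with constraints:}
Suppose that $Z$ is a mixture of $M$ components, each of which is a product
distribution conditioned on an event of probability at least $e^{-k}$. The
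event might impose a checksum, or a prescribed composition. Taking $W$ to be
the component label gives $\Lat(Z) \leq \log M + k$.

\paragraph{Exchangeable targets:}
Suppose that $Z$ is exchangeable, and let $W$ be its empirical distribution.
By the method of types, $\Ent(W)$ and $\TC(Z \mid W)$ are both at most
$|\Alphabet| \log(d+1)$. Hence
\begin{align}
\label{EqnExch}
\Lat(Z) \leq 2 |\Alphabet| \log(d+1).
\end{align}
The classical measures do not see this structure. Take $Z$ uniform over binary
strings of weight $d/3$ or $2d/3$. Its coordinates are fair bits, and each is
determined by the others. Consequently $\TC(Z) = d \log 2 - \Ent(Z)$ and
$\DTC(Z) = \Ent(Z)$, and both are of order $d$.

\section{The inverse theorem and KL guarantees}
\label{SecMain}

We state the inverse theorem in Section~\ref{SecInverse}. We then use it in
Section~\ref{SecCompare} to compare masking with other mechanisms, and turn to
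the reverse comparison in Section~\ref{SecConverse}.

\subsection{An inverse theorem for growth complexity}
\label{SecInverse}

Shearer's inequality~\cite{CGFS86} states that
$\Exs \Ent(Z_{S_u}) \geq u \Ent(Z)$. We normalize its deficit at the density
$u = 1/(1+\tau)$ as
\begin{align}
\label{EqnShearer}
\Sh_\tau(Z) \defn (1+\tau) \, \Exs \Ent(Z_{S_u}) - \Ent(Z)
\;=\; \int_0^1 \min\{\tau t, \, 1-t\} \, h'(t) \, dt.
\end{align}
The second expression is derived in Section~\ref{SecProofInverse}. At
$\tau=1$, the deficit is the average mutual information between the two sides
of a uniformly random bipartition of the coordinates. Comparing weights
in~\eqref{EqnUGC} and~\eqref{EqnShearer} shows that
$\Umass \leq \Sh_1 \leq 2\Umass$.

\begin{theorem}[Inverse theorem]
\label{ThmInverse}
For every random vector $Z \in \Alphabet^d$ and every $\tau \geq 1$, we have
\begin{align}
\label{EqnInverse}
\Sh_\tau(Z) \;\leq\; \Lat_\tau(Z) \;\leq\; 7 \, \Sh_\tau(Z).
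\end{align}
In particular, $\Umass(Z) \leq \Lat(Z) \leq 14 \, \Umass(Z)$.
\end{theorem}
\noindent We prove this result in Section~\ref{SecProofInverse}.

Together with~\eqref{EqnMaskErr}, the theorem turns good sampler performance
into structure. If masking with spacing $\rho \leq 1$ has
$\ErrMask(\rho) \leq \varepsilon$, then $\Lat(Z) \leq 42 \varepsilon/\rho$.
The target is therefore a mixture whose label and whose residual dependence
both cost $O(\varepsilon/\rho)$ nats.

Varying the price $\tau$ gives a meaning to the location of the \ugc{} mass.
In log-odds time, this mass has density $t^2(1-t)^2 h'(t)$ at
$t = \sigma(\lambda)$. The ratio $\Sh_\tau/\tau$ counts the mass before time
$-\log \tau$ with a weight in $[1,2]$, and discounts the later mass by
$(1+e^{-\lambda})/\tau$. By~\eqref{EqnInverse}, this smoothed cumulative mass
is within a factor of seven of
$\inf_W \{\Info(Z;W) + \tau^{-1}\TC(Z \mid W)\}$. Wainwright observed in
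examples that the peaks of a growth density reflect levels of latent
structure~\cite[Section 2.3]{Wai26b}. Theorem~\ref{ThmInverse} gives a form of
this correspondence for the masking density of every target.

The latent variable can also be made deterministic, with a simple geometry.
Call $f$ a \emph{linear classifier} if $f(z)$ maximizes
$b_w + \sum_{i} a_{w,i}(z_i)$ over a finite set of labels $w$, for some scores
with values in $[-\infty,\infty)$.

\begin{corollary}[Clustering form]
\label{CorCluster}
There is a linear classifier $f$ such that $W = f(Z)$ satisfies
\begin{align*}
\Ent(W) + \TC(Z \mid W) \leq \Lat(Z) + 2 \log\big(1 + 2\Lat(Z)\big) + 6.
\end{align*}
\end{corollary}

\begin{proof}
Define the cost of a deterministic label $W$ to be
\begin{align*}
\Ent(W) + \TC(Z \mid W) = 2\Ent(W) + \sum_i \Ent(Z_i \mid W) - \Ent(Z).
\end{align*}
Now let $W$ be any latent variable, and put $I = \Info(Z;W)$. The strong
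functional representation lemma~\cite{LEG18} realizes $W$ as a function of $Z$
and of a variable $R$ independent of $Z$, in such a way that
$\Ent(W \mid R) \leq I + \log(1 + I/\log 2) + 4\log 2$. Each value of $R$
defines a deterministic label. Since
$\Ent(Z_i \mid W,R) \leq \Ent(Z_i \mid W)$, the average cost of these labels
is at most $I + \TC(Z \mid W) + 2\log(1+2I) + 6$. There are finitely many
partitions of $\Alphabet^d$, so some label attains the claimed bound.

Let $p_w$ be the law of this label, and let $Q_w$ be the product of the
conditional marginals given the value $w$. The cost equals
$-\Exs \log\big(p_W^2 \, Q_W(Z)\big) - \Ent(Z)$. Reassigning each $z$ to a
maximizer of $p_w^2 Q_w(z)$ does not increase this expression, and by Gibbs'
inequality the expression then bounds the cost of the new label. The new label
is a linear classifier.
\end{proof}

Every label has cost at least $\Lat(Z)$. Up to constants, then, $1+\Umass(Z)$
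is one plus the optimal value of a naive Bayes clustering problem.

\subsection{Masking is extremal}
\label{SecCompare}

For laws $p \ll q$ on $\Alphabet$, let $\Kfun_\lambda(p,q)$ be the KL
divergence between the laws of $X_{\lambda,i}$ under $Z_i \sim p$ and under
$Z_i \sim q$. We suppress the index $i$. This divergence is nondecreasing in
$\lambda$. For $\kappa \geq 1$, we say that the noising process is
\emph{$\kappa$-regular} if for every coordinate and every pair $p \ll q$,
\begin{align}
\label{EqnRegular}
\Kfun_{b+v} - \Kfun_{a+v} \;\leq\; e^{\kappa |v|}
\big( \Kfun_b - \Kfun_a \big)
\qquad \mbox{for all $a<b$ and $v \in \real$.}
\end{align}
The condition concerns one coordinate at a time, and does not involve the
target.

\begin{proposition}[Regular noising processes]
\label{PropRegular}
Over any finite alphabet:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item Every product-reference process is $\frac{11}{8}$-regular.
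\item The one-hot Gaussian process is $9$-regular.
\item Masking is $1$-regular, as is every process with offset clocks.
\end{enumerate}
\end{proposition}
\noindent The proof is in Section~\ref{SecProofRegular}. Part (a) is a variant
of~\cite[Lemma 4]{Wai26b} with the prefactor of two removed. This matters
because we apply~\eqref{EqnRegular} to adjacent steps of a fine grid.

\begin{theorem}[Comparison with masking]
\label{ThmCompare}
Consider any target $Z$ and any $\kappa$-regular noising process.
\begin{subequations}
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item For every spacing $\rho>0$ and every shift $\lambda_0$, we have
\begin{align}
\label{EqnCompareA}
\Err(\rho,\lambda_0) \;\leq\; e^{\kappa\rho}\big(e^{\kappa\rho}-1\big)
\, \Lat(Z).
\end{align}
\item If $\kappa\rho \leq 1/2$, then
\begin{align}
\label{EqnCompareB}
\Err(\rho,\lambda_0) \;\leq\; 30 \, \kappa \rho \, \Umass(Z)
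\;\leq\; 90 \, \kappa \, \ErrMask(\rho).
\end{align}
\item For every product reference $\nu$, we have
\begin{align}
\label{EqnCompareC}
\Gmass_\nu(Z) \;\leq\; \tfrac{11}{8} \, \Lat(Z) \;\leq\; 20 \, \Umass(Z).
\end{align}
\end{enumerate}
\end{subequations}
\end{theorem}
\noindent We prove this result in Section~\ref{SecProofCompare}. It has the
following consequence for the number of steps.

\begin{corollary}[Iteration complexity]
\label{CorSteps}
Let $\varepsilon \in (0,1/2]$. Under any product reference, and under one-hot
Gaussian noise, the product sampler on an equi-spaced grid achieves
$\KL(\Prob_Z \| \Prob_{\widehat Z}) \leq \varepsilon$ with
\begin{align*}
N \;\leq\; c \, \Big( 1 + \frac{\Umass(Z)}{\varepsilon} \Big)
\log \frac{d |\Alphabet|}{\varepsilon}
\end{align*}
steps, where $c$ is a universal constant.
\end{corollary}

\begin{proof}
Let the grid span $[-\ell,\ell]$. The first term of~\eqref{EqnPathKL} is at
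most $\sum_i \Info(Z_i; X_{-\ell,i})$. Each summand is at most
$e^{-\ell/2}\log|\Alphabet|$ for a product reference, and at most
$e^{-\ell}/2$ in the Gaussian case. The last term of~\eqref{EqnPathKL} is at
most $\sum_i \Ent(Z_i \mid X_{\ell,i})$. In both cases, $Z_i$ can be recovered
from $X_{\ell,i}$ with error probability at most $|\Alphabet| e^{-\ell/4}$. By
Fano's inequality, the two boundary terms total at most $\varepsilon/2$ once
$\ell$ is a large constant multiple of $\log(d|\Alphabet|/\varepsilon)$.
By~\eqref{EqnCompareB}, the middle term is at most $\varepsilon/2$ whenever
$\kappa\rho \leq \min\{1/2, \, \varepsilon/(60\,\Umass(Z))\}$.
\end{proof}

Since $\Umass \leq \min\{\TC,\DTC\}$, Corollary~\ref{CorSteps} contains the
$\TC$ and $\DTC$ rates of~\cite{Wai26b,DHW26b,CW26} for these mechanisms with
exact posteriors. The gain can be exponential. By~\eqref{EqnExch}, every
exchangeable binary target needs only $O(\log^2 d)$ steps at fixed accuracy,
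whereas $\min\{\TC,\DTC\}$ can be of order $d$.

The comparison also bears on calibration. Let
$\varphi(t) \defn \sum_i \Exs \Ent(Z_i \mid Z_{S_t \setminus i})$ be the Bayes
cross-entropy loss of masked prediction. Then
$\Sh_1 = \int_0^{1/2} \varphi - \int_{1/2}^1 \varphi$. The loss curve of an
ideal masked model thus determines a sufficient stepsize for all regular
mechanisms at once.

\subsection{When can a reference improve on masking?}
\label{SecConverse}

For $\alpha \in [0,1]$, we say that $Z$ is \emph{$\alpha$-soft} with respect
to $\nu$ if, almost surely,
\begin{align}
\label{EqnSoft}
\Prob(Z_i = x \mid Z_{-i}) \geq \alpha \, \nu_i(x)
\qquad \mbox{for all $i \in [d]$ and $x \in \Alphabet$.}
\end{align}
Every target is $0$-soft. Let $Z^{(\delta)}$ be obtained from $Z$ by redrawing
each coordinate from $\nu_i$, independently with probability $\delta$.

\begin{theorem}[Inverse theorem for the \igc]
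\label{ThmConverse}
Suppose that $Z$ is $\alpha$-soft with respect to $\nu$, and let
$\delta \in [0,1/4]$ satisfy $\max\{\alpha,\delta\}>0$. Then
\begin{subequations}
\begin{align}
\label{EqnConverse}
\tfrac{1}{7} \, \Lat\big(Z^{(\delta)}\big) \;\leq\;
\Sh_1\big(Z^{(\delta)}\big) \;\leq\;
\frac{16 \, \Gmass_\nu(Z)}{\max\{\alpha,\delta\}}.
\end{align}
In particular, we have
\begin{align}
\label{EqnUniversal}
\frac{\alpha}{16} \, \Umass(Z) \;\leq\; \Gmass_\nu(Z) \;\leq\;
20 \, \Umass(Z).
\end{align}
\end{subequations}
\end{theorem}
\noindent We prove this result in Section~\ref{SecProofConverse}.

With $\alpha=0$, the bound~\eqref{EqnConverse} applies to every target: a
small \igc{} forces a slightly perturbed target to be a low-information
mixture of near-products. If all single-site conditional probabilities are at
least $\alpha$, then~\eqref{EqnUniversal} holds for all references
simultaneously. For instance, the Curie--Weiss model at inverse temperature
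$\beta$ has this property with $\alpha = (1+e^{2|\beta|})^{-1}$. So does any
spin system whose local fields are bounded by $|\beta|$. For these targets,
the choice of reference cannot have a dimension-dependent effect on the
aggregate complexity.

The softness assumption cannot be dropped from~\eqref{EqnUniversal}.
Ensemble~A of~\cite[Section 3.2.3]{Wai26b}, which was studied there
numerically, has $\Umass(Z)$ of order $\sqrt{d}$, while its \igc{} under the
uniform reference is $O(\log d)$. Appendix~\ref{AppExample} contains the short
calculation.

\section{Proofs}
\label{SecProofs}

We prove the three theorems in order, and then Proposition~\ref{PropRegular}.

\subsection{Proof of Theorem~\ref{ThmInverse}}
\label{SecProofInverse}

Fix $\tau \geq 1$, and put $u = 1/(1+\tau)$. For a latent variable $W$, define
$h_W$ and $\Sh_\tau(Z \mid W)$ by conditioning on $W$ in every information and
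entropy in~\eqref{EqnUGC} and~\eqref{EqnShearer}. Differentiating in each
inclusion probability gives
\begin{align}
\label{EqnDeriv}
\frac{d}{dt} \, \Exs \Ent(Z_{S_t} \mid W)
= \sum_{i=1}^d \Exs \Ent(Z_i \mid Z_{S_t \setminus i}, W)
= \sum_{i=1}^d \Ent(Z_i \mid W) - h_W(t).
\end{align}
It follows that $\TC(Z \mid W) = \int_0^1 h_W$ and
$\Sh_\tau(Z \mid W) = \int_0^1 h_W - u^{-1} \int_0^u h_W$. Integrating by
parts, we obtain
\begin{align}
\label{EqnIntegrals}
\TC(Z \mid W) = \int_0^1 (1-t) \, h_W'(t) \, dt,
\qquad
\Sh_\tau(Z \mid W) = \int_0^1 \min\{\tau t, 1-t\} \, h_W'(t) \, dt,
\end{align}
where $h_W' \geq 0$. Moreover, for any further latent variable $V$, the
definition of the deficit gives
\begin{align}
\label{EqnDecrement}
\Sh_\tau(Z \mid W) - \Sh_\tau(Z \mid W,V)
= (1+\tau) \, \Exs \Info(Z_{S_u}; V \mid W) - \Info(Z; V \mid W).
\end{align}

\paragraph{Lower bound:}
Apply~\eqref{EqnDecrement} with a constant in place of $W$, and with $W$ in
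place of $V$. Since $\Info(Z_{S_u};W) \leq \Info(Z;W)$, we find that
$\Sh_\tau(Z) \leq \tau \Info(Z;W) + \Sh_\tau(Z \mid W)$.
By~\eqref{EqnIntegrals}, the last term is at most $\TC(Z \mid W)$. Taking the
infimum over $W$ gives $\Sh_\tau \leq \Lat_\tau$.

\paragraph{Upper bound:}
Equation~\eqref{EqnDecrement} shows that conditioning on $V$ lowers the
deficit when a random subset of the coordinates already holds most of the
information about $V$. Revealing a true coordinate need not have this
property, since most of its entropy may be private to it. A guess of that
coordinate reflects only what the other coordinates know about it.

\begin{lemma}[Guessing lemma]
\label{LemGuess}
For every latent variable $W$ and every $v \in [0,1]$, there is a latent
variable $V$ such that
\begin{align*}
\Info(Z; V \mid W) = \frac{h_W(v)}{d},
\qquad \mbox{and} \qquad
\Exs \Info(Z_{S_u}; V \mid W) \geq \frac{h_W(uv)}{d}.
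\end{align*}
\end{lemma}
\noindent The lemma is proved in Section~\ref{SecProofGuess}. To apply it, we
introduce the nonnegative potential
\begin{align*}
\Phi(W) \defn \Sh_\tau(Z \mid W) + \frac{\tau}{7} \Info(Z;W).
\end{align*}
A constant latent variable has potential $\Sh_\tau(Z)$. Given $\gamma>0$, we
can therefore choose $W$ with $\Phi(W) \leq \Sh_\tau(Z)$ and
$\Phi(W) \leq \inf \Phi + \gamma/d$. Let $V$ be given by Lemma~\ref{LemGuess}
with $v = 2/3$, and put $a \defn 2u/3$. The pair $(W,V)$ is again a latent
variable, so that~\eqref{EqnDecrement} yields
\begin{align*}
\gamma \;\geq\; d \, \big\{ \Phi(W) - \Phi(W,V) \big\}
\;\geq\; (1+\tau) \, h_W(a) - \Big(1 + \frac{\tau}{7}\Big) h_W(2/3).
\end{align*}
Rearranging and using $\tau \geq 1$, we obtain
\begin{align}
\label{EqnStable}
h_W(a) \leq \frac{7+\tau}{6\tau} \big\{ h_W(2/3) - h_W(a) \big\}
+ \frac{7\gamma}{6\tau}
\;\leq\; \frac{4}{3} \int_a^{2/3} h_W'(t) \, dt + 2\gamma.
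\end{align}
In words, the curve of a near-minimizer cannot do almost all of its rising
early, where the deficit gives it little weight.

Since $\tau \geq 1$, we have $\tau a \geq 1/3$ and $(1+2\tau) a \geq 1$. The
first inequality shows that $\min\{\tau t, 1-t\} \geq 1/3$ on $[a,2/3]$. Hence
\eqref{EqnStable} gives $h_W(a) \leq 4\,\Sh_\tau(Z \mid W) + 2\gamma$. The
second shows that $1-t \leq 2\min\{\tau t, 1-t\}$ on $[a,1]$. Therefore
\begin{align*}
\TC(Z \mid W) \leq h_W(a) + \int_a^1 (1-t) \, h_W'(t) \, dt
\leq 6 \, \Sh_\tau(Z \mid W) + 2\gamma.
\end{align*}
We conclude that
\begin{align*}
\Lat_\tau(Z) \leq \tau \Info(Z;W) + \TC(Z \mid W)
\leq 7 \, \Phi(W) + 2\gamma \leq 7 \, \Sh_\tau(Z) + 2\gamma.
\end{align*}
Letting $\gamma \downarrow 0$ proves~\eqref{EqnInverse}. The final claim of
the theorem follows from $\Umass \leq \Sh_1 \leq 2\Umass$.

\subsubsection{Proof of Lemma~\ref{LemGuess}}
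\label{SecProofGuess}

Draw an index $J$ uniformly from $[d]$, and a set $T$ distributed as $S_v$,
independently of each other and of $(Z,W)$. Given $(Z,W,T)$ and $J=i$, draw a
fresh symbol
\begin{align*}
Y \sim \Prob\big(Z_i = \cdot \mid Z_{T \setminus i}, W\big),
\qquad \mbox{and set} \qquad V \defn (J,T,Y).
\end{align*}
For fixed values of $J=i$ and $T$, this construction has two properties.
First, $Y$ is conditionally independent of $Z$ given $(Z_{T \setminus i},W)$.
Second, the triple $(Y, Z_{T \setminus i}, W)$ has the same law as
$(Z_i, Z_{T \setminus i}, W)$. Together they give
\begin{align*}
\Info(Z; Y \mid W) = \Info(Z_{T \setminus i}; Y \mid W)
= \Info(Z_{T \setminus i}; Z_i \mid W).
\end{align*}
For any fixed set $S$, the second property also gives
\begin{align*}
\Info(Z_S; Y \mid W) \geq \Info(Z_{(S \cap T) \setminus i}; Y \mid W)
= \Info(Z_{(S \cap T) \setminus i}; Z_i \mid W).
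\end{align*}
Since $(J,T)$ is independent of $(Z,W)$, the informations involving $V$ are
the averages of the left-hand sides over $(J,T)$. The first claim follows
immediately. The second follows by also averaging over $S = S_u$, because
$S_u \cap T$ is distributed as $S_{uv}$.

\subsection{Proof of Theorem~\ref{ThmCompare}}
\label{SecProofCompare}

Fix a latent variable $W$, generated from $Z$ independently of the noise.
Write $X^j \defn X_{\lambda_0 + j\rho}$ and $\omega \defn e^{\kappa\rho}-1$.
For a coordinate $i$, and variables $U,V$ that are functions of $W$ and of the
trajectories of the other coordinates, define
\begin{align*}
M_i(j; U \mid V) \defn \Info\big(X_i^{j+1}; U \mid X_i^j, V\big).
\end{align*}
Let $\pi'$ and $\pi$ be the conditional laws of $Z_i$ given $(U,V)$ and given
$V$. Then $\Info(X_{\lambda,i}; U \mid V) = \Exs \, \Kfun_\lambda(\pi',\pi)$.
For $a<b$, the Markov property and the chain rule give
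\begin{align}
\label{EqnIncrement}
\Info(X_{b,i}; U \mid X_{a,i}, V)
= \Exs\big[ \Kfun_b(\pi',\pi) - \Kfun_a(\pi',\pi) \big].
\end{align}
The regularity condition~\eqref{EqnRegular} therefore implies that
\begin{align}
\label{EqnShift}
(1+\omega)^{-1} M_i(j; U \mid V) \;\leq\; M_i(j+1; U \mid V)
\;\leq\; (1+\omega) \, M_i(j; U \mid V).
\end{align}

We measure the interaction within step $j$, without and with the latent
variable, by
\begin{align*}
\Lambda_j \defn \sum_{i=1}^d M_i\big(j; X_{-i}^{j+1} \mid X_{-i}^j\big),
\qquad
\Lambda_j^W \defn \sum_{i=1}^d M_i\big(j; X_{-i}^{j+1} \mid X_{-i}^j, W\big).
\end{align*}
Replacing $X^{j+1}_{<i}$ by $X^{j+1}_{-i}$ in the formula for total
correlation shows that $\TC(X^{j+1} \mid X^j) \leq \Lambda_j$. The next lemma
treats the two terms of the latent complexity separately.

\begin{lemma}[Residual and latent interaction]
\label{LemTwoParts}
For a $\kappa$-regular noising process, we have
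\begin{subequations}
\begin{align}
\label{EqnResidual}
\sum_{j \geq k} \Lambda_j^W &\leq \omega \, \TC(Z \mid X^k, W)
\leq \omega \, \TC(Z \mid W) \qquad \mbox{for every $k \in \mathbb{Z}$,} \\
\label{EqnLatentPart}
\sum_{j \in \mathbb{Z}} \Lambda_j &\leq \omega \Info(Z;W)
+ (1+\omega) \sum_{j \in \mathbb{Z}} \Lambda_j^W.
\end{align}
\end{subequations}
\end{lemma}
\noindent The lemma is proved in Section~\ref{SecProofTwoParts}. Combining its
two parts and taking the infimum over $W$ gives
\begin{align}
\label{EqnSquares}
\sum_{j \in \mathbb{Z}} \Lambda_j \leq \omega (1+\omega) \, \Lat(Z),
\end{align}
which proves part (a). For $x = \kappa\rho \leq 1/2$, we have
$e^{2x} - e^x \leq 2.14\,x$. Part (b) then follows from
Theorem~\ref{ThmInverse} and the bound~\eqref{EqnMaskErr}.

For part (c), the chain rule identifies $\Lambda_j$ with a mixed second
difference of $\sum_i C_i$, so that
\begin{align*}
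\Lambda_j = \int_{\lambda_j}^{\lambda_{j+1}} \int_{\lambda_j}^{\lambda_{j+1}}
\sum_{i=1}^d \partial_1 \partial_2 C_i(\xi,\eta) \, d\xi \, d\eta.
\end{align*}
The integrand is continuous. As $\rho \downarrow 0$, the sum of
$\Lambda_j/\rho$ over the steps in a fixed compact interval thus converges to
the integral of $\qdens$ over that interval. Dividing~\eqref{EqnSquares} by
$\rho$ yields $\Gmass_\nu \leq \kappa \Lat$. We may take $\kappa = 11/8$ by
Proposition~\ref{PropRegular}, and $\frac{11}{8} \cdot 14 \leq 20$.

\subsubsection{Proof of Lemma~\ref{LemTwoParts}}
\label{SecProofTwoParts}

By the Markov property, conditioning on $X_i^j$ is redundant once we condition
on $X_i^{j+1}$. We use this fact without comment.

\paragraph{Proof of the bound~\eqref{EqnResidual}:}
Set $T_j \defn \TC(Z \mid X^j, W) \geq 0$. Then
\begin{align*}
T_j - T_{j+1} = \sum_{i=1}^d \Info(Z_i; X^{j+1} \mid X^j, W)
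- \Info(Z; X^{j+1} \mid X^j, W).
\end{align*}
Given $(X^j,W)$, the channel from $Z$ to $X^{j+1}$ acts independently on the
coordinates. Hence the last term is at most
$\sum_i \Info(Z_i; X_i^{j+1} \mid X^j, W)$, and we obtain
\begin{align}
\label{EqnDrop}
T_j - T_{j+1} \geq \sum_{i=1}^d
\Info\big(Z_i; X_{-i}^{j+1} \mid X_i^{j+1}, X_{-i}^j, W\big).
\end{align}
The same argument, applied to the step from no observation to $X^k$, shows
that $T_k \leq \TC(Z \mid W)$. By data processing and the chain rule, the
$i$th summand in~\eqref{EqnDrop} is at least
\begin{align*}
\sum_{m \geq 1} M_i\big(j+m; X_{-i}^{j+1} \mid X_{-i}^j, W\big)
\;\geq\; M_i\big(j; X_{-i}^{j+1} \mid X_{-i}^j, W\big)
\sum_{m \geq 1} (1+\omega)^{-m},
\end{align*}
where we have used~\eqref{EqnShift}. The geometric series equals $1/\omega$.
Thus $\Lambda_j^W \leq \omega (T_j - T_{j+1})$, and the claim follows by
summing over $j \geq k$.

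\paragraph{Proof of the bound~\eqref{EqnLatentPart}:}
Consider what a coordinate reveals about $W$ during step $j$ when it moves
before all the others, and when it moves after them:
\begin{align*}
F_j \defn \sum_{i=1}^d M_i\big(j; W \mid X_{-i}^j\big),
\qquad
R_j \defn \sum_{i=1}^d M_i\big(j; W \mid X_{-i}^{j+1}\big).
\end{align*}
Expanding $\Info(X_i^{j+1}; X_{-i}^{j+1}, W \mid X^j)$ by the chain rule in
both orders gives $\Lambda_j + R_j = F_j + \Lambda_j^W$. Now a coordinate that
moves first in step $j$ sees the context $X_{-i}^j$, and so does a coordinate
that moves last in step $j-1$. Hence~\eqref{EqnShift} gives
$F_j \leq (1+\omega) R_{j-1}$, and therefore
\begin{align}
\label{EqnTelescope}
\Lambda_j \leq \Lambda_j^W + (1+\omega) R_{j-1} - R_j.
\end{align}

It remains to bound $\sum_j R_j$. With the shorthand $Y = X^{j+1}$, we have
\begin{align*}
\Info(Y_i; W \mid Y_{-i}, X^j)
&\leq \Info(Y_i; W, Y_{>i} \mid Y_{<i}, X^j) \\
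&\leq \Info(Y_i; W \mid Y_{<i}, X^j) + \Info(Y_i; Y_{-i} \mid X^j, W).
\end{align*}
Summing over $i$ gives $R_j \leq \Info(X^{j+1}; W \mid X^j) + \Lambda_j^W$.
The first term equals $\Info(X^{j+1};W) - \Info(X^j;W)$, which telescopes.
Consequently,
\begin{align*}
\sum_{j \in \mathbb{Z}} R_j \leq \Info(Z;W)
+ \sum_{j \in \mathbb{Z}} \Lambda_j^W < \infty.
\end{align*}
We may thus sum~\eqref{EqnTelescope} over $j$ to obtain
$\sum_j \Lambda_j \leq \sum_j \Lambda_j^W + \omega \sum_j R_j$, and the claim
follows.

\subsection{Proof of Theorem~\ref{ThmConverse}}
\label{SecProofConverse}

The first inequality in~\eqref{EqnConverse} is Theorem~\ref{ThmInverse}. For
the second, we may assume that $\delta>0$, since the case $\delta=0$ follows
by continuity. Let $b>0$ be the time at which the reliability equals
$s_b = 1-\delta$. Put $Y \defn X_b$, which has the law of $Z^{(\delta)}$. Put
$X \defn X_0$, the observation at squared reliability $1/2$. Finally, set
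$m \defn \delta + (1-\delta)\alpha$, so that
$\max\{\alpha,\delta\} \leq m \leq 1$.

\paragraph{One-coordinate estimates:}
For $p \ll q$, Taylor's formula along the segment $z_y = q + y(p-q)$ gives
\begin{subequations}
\begin{align}
\label{EqnTaylor}
\Kfun_\lambda(p,q) = \int_0^1 (1-y) \sum_{x : \, q(x)>0}
\big(p(x)-q(x)\big)^2 \, k_\lambda\big(z_y(x), \nu_i(x)\big) \, dy.
\end{align}
Here, for scalars $z>0$ and $n \geq 0$, we write $s = \sqrt{\sigma(\lambda)}$
and $P_\lambda \defn s z + (1-s) n$, and we have
\begin{align}
\label{EqnKernel}
k_\lambda(z,n) \defn \frac{s^2}{P_\lambda},
\qquad
\dot k_\lambda \defn \frac{\partial k_\lambda}{\partial \lambda}
= \frac{s^2(1-s^2)}{2} \cdot \frac{P_\lambda + n}{P_\lambda^2}.
\end{align}
\end{subequations}
The derivative $\Jfun_\lambda \defn \partial_\lambda \Kfun_\lambda$ is given
by~\eqref{EqnTaylor} with $\dot k_\lambda$ in place of $k_\lambda$. We claim
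that whenever $p$ and $q$ both dominate $\alpha\nu_i$ on $\Alphabet$,
\begin{align}
\label{EqnThree}
\Kfun_\lambda \stackrel{(i)}{\leq} 4 \Jfun_\lambda \;\; (\lambda \leq 0),
\qquad
\Kfun_b \stackrel{(ii)}{\leq} \frac{2}{m} \Kfun_0,
\qquad
\Kfun_b - \Kfun_\lambda \stackrel{(iii)}{\leq} \frac{4}{m} \Jfun_\lambda
\;\; (0 \leq \lambda \leq b).
\end{align}
It suffices to check these bounds for the scalar kernels, with
$z \geq \alpha n$. Bound (i) holds because
$k_\lambda / \dot k_\lambda \leq 2/(1-s^2)$. For $\lambda \in [0,b]$, put
$g = s/s_b \in [s,1]$. Then $P_\lambda = g P_b + (1-g) n$ and $P_b \geq m n$,
whence $P_\lambda \leq P_b/m$. At $\lambda=0$, this gives (ii). For (iii), we
compute
\begin{align*}
k_b - k_\lambda = \frac{s_b^2 (1-g)(g P_b + n)}{P_b P_\lambda}
\leq \frac{(1-s^2)(P_\lambda + n)}{m P_\lambda^2}
= \frac{2}{m s^2} \, \dot k_\lambda \leq \frac{4}{m} \, \dot k_\lambda.
\end{align*}
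By~\eqref{EqnSoft}, the bounds~\eqref{EqnThree} apply to all conditional laws
of $Z_i$ given noisy observations of the other coordinates.

\paragraph{The two halves of the path:}
Let $\pi_\eta$ be the conditional law of $Z_i$ given $X_{\eta,-i}$. For $v>0$,
we have
$C_i(\xi,\eta+v) - C_i(\xi,\eta) = \Exs \, \Kfun_\xi(\pi_{\eta+v},\pi_\eta)$.
The same identity holds with $\partial_1 C_i$ and $\Jfun_\xi$ in place of
$C_i$ and $\Kfun_\xi$. Dividing by $v$ and letting $v \downarrow 0$ turns (i)
and (iii) into bounds on $\partial_2 C_i$ in terms of
$\partial_1\partial_2 C_i$. We insert these bounds into the two identities
below, which are from~\cite[Appendix B and Lemma 3]{Wai26b}:
\begin{subequations}
\label{EqnHalves}
\begin{align}
\DTC(X) &= \int_{-\infty}^0 \sum_i \partial_2 C_i(\eta,\eta) \, d\eta
\;\leq\; 4 \int_{-\infty}^0 \qdens(\eta) \, d\eta, \\
\TC(Y \mid X) &= \int_0^b \sum_i \big\{ \partial_2 C_i(b,\eta)
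- \partial_2 C_i(\eta,\eta) \big\} \, d\eta
\;\leq\; \frac{4}{m} \int_0^b \qdens(\eta) \, d\eta.
\end{align}
\end{subequations}

\paragraph{Bounding a cut:}
Fix any partition $[d] = S \cup T$. The chain rule gives
\begin{align*}
\Info(Y_S;Y_T) = \Info(X_S;X_T) + \Info(Y_S; X_T \mid X_S)
+ \Info(Y_T; X_S \mid X_T) + \Info(Y_S;Y_T \mid X).
\end{align*}
By subadditivity of $\Ent(Y_S \mid X_S)$, followed by~\eqref{EqnIncrement} and
bound (ii), we have
\begin{align*}
\Info(Y_S; X_T \mid X_S)
&\leq \TC(Y_S \mid X) + \sum_{i \in S} \Info(Y_i; X_T \mid X_S) \\
&\leq \TC(Y_S \mid X) + \Big(\frac{2}{m} - 1\Big)
\sum_{i \in S} \Info(X_i; X_T \mid X_{S \setminus i}).
\end{align*}
The last sum is at most $\Ent(X_S) - \sum_{i \in S} \Ent(X_i \mid X_{-i})$.
This sum and its counterpart for $T$ therefore total at most
$\Info(X_S;X_T) + \DTC(X)$. We also have $\Info(X_S;X_T) \leq \DTC(X)$, because
$\Ent(X_S \mid X_T) \geq \sum_{i \in S} \Ent(X_i \mid X_{-i})$, and likewise
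with $S$ and $T$ exchanged. Finally,
$\TC(Y_S \mid X) + \TC(Y_T \mid X) + \Info(Y_S;Y_T \mid X) = \TC(Y \mid X)$.
Putting these pieces together with~\eqref{EqnHalves}, we arrive at
\begin{align*}
\Info(Y_S;Y_T) \leq \Big(\frac{4}{m} - 1\Big) \DTC(X) + \TC(Y \mid X)
\leq \frac{16}{m} \, \Gmass_\nu(Z).
\end{align*}
Averaging over a uniformly random $S$ proves~\eqref{EqnConverse}. The lower
bound in~\eqref{EqnUniversal} is the case $\delta=0$, and the upper bound
is~\eqref{EqnCompareC}.

\subsection{Proof of Proposition~\ref{PropRegular}}
\label{SecProofRegular}

\paragraph{Part (a):}
By~\eqref{EqnTaylor}, it suffices to show that
$|\partial_\lambda \log \dot k_\lambda| \leq 11/8$. We have
$\partial_\lambda P_\lambda = \frac{1}{2}(1-s^2)(P_\lambda - n)$, so that
differentiating~\eqref{EqnKernel} gives
\begin{align*}
\partial_\lambda \log \dot k_\lambda
= \frac{1-3s^2}{2} + \frac{(1-s^2) \, n^2}{P_\lambda (P_\lambda + n)}.
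\end{align*}
This expression is at least $-1$. Since $P_\lambda \geq (1-s)n$, its second
term is at most $(1+s)/(2-s) \leq (1+3s)/2$. The whole expression is thus at
most $1 + \frac{3}{2}s(1-s) \leq 11/8$.

\paragraph{Part (b):}
Work with one coordinate, let $O_t = t e_{Z_i} + B_t$ be its observation, and
assume $p \neq q$. Let $\mu_t^p(x) \propto p(x) e^{O_t(x)}$ be the posterior
under the prior $p$, and define $\mu_t^q$ in the same way. Set
$\Delta_t \defn \mu_t^p - \mu_t^q$ and $\psi(t) \defn \Exs\|\Delta_t\|_2^2$,
where $Z_i \sim p$. The mismatched estimation identity~\cite{Ver10}, a
consequence of Girsanov's theorem, states that the derivative in $t$ of the KL
divergence is $\psi(t)/2$.

Write $\Sigma(\mu) \defn \operatorname{diag}(\mu) - \mu\mu^{\mathsf T}$.
It\^o's formula gives $d\mu_t = \Sigma(\mu_t)(dO_t - \mu_t \, dt)$ for each of
the two posteriors. Under $p$, the process $O_t - \int_0^t \mu_y^p \, dy$ is a
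Brownian motion. It follows that
\begin{align*}
\psi'(t) = \Exs \big\| \Sigma(\mu_t^p) - \Sigma(\mu_t^q) \big\|_F^2
- 2 \, \Exs \big[ \Delta_t^{\mathsf T} \Sigma(\mu_t^q) \Delta_t \big].
\end{align*}
For probability vectors, we have $0 \preceq \Sigma(\mu) \preceq I$ and
$\|\Sigma(\mu) - \Sigma(\mu')\|_F \leq 3\|\mu-\mu'\|_2$. Hence
$-2\psi \leq \psi' \leq 9\psi$. With $t = \log(1+e^\lambda)$, we have
$\partial_\lambda \Kfun_\lambda = \sigma(\lambda)\psi(t)/2$. The logarithmic
derivative of this function is
$1 - \sigma(\lambda) + \sigma(\lambda)\psi'(t)/\psi(t)$, which lies in
$[-2,9]$. This implies~\eqref{EqnRegular} with $\kappa=9$.

\paragraph{Part (c):}
The logistic density satisfies $\sigma'(y+v) \leq e^{|v|}\sigma'(y)$. For
masking we have $\Kfun_\lambda = \sigma(\lambda) \KL(p \| q)$, and the claim
follows. For offset clocks, let $\widetilde\Kfun$ denote the divergence of the
underlying process. Then
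\begin{align*}
\Kfun_{b+v} - \Kfun_{a+v} = \int_\real \big( \widetilde\Kfun_{b+y}
- \widetilde\Kfun_{a+y} \big) \, \sigma'(y-v) \, dy
\;\leq\; e^{|v|} \big( \Kfun_b - \Kfun_a \big),
\end{align*}
since the difference inside the integral is nonnegative.

\section{Discussion}

We have shown that the aggregate complexity of masking, although defined along
a path, is a static property of the target. Up to a universal constant, it is
the least cost of describing the target by a latent variable and a residual
total correlation. The same cost bounds the error of every regular
coordinatewise mechanism. For untuned schedules, masking therefore never has
more than a constant advantage over product-reference noise. In the other
direction, a large advantage requires symbols whose conditional probability is
far below their reference probability.

Our results have a definite scope. The sampling guarantees assume exact
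posteriors; learned posteriors contribute an additive term, as
in~\cite[Section 3.2.1]{Wai26b}. The converse statements concern the
discretization error~\eqref{EqnErr}, which can exceed the KL error of the
output. The comparison is with random-order masking on an untuned grid. We
make no claim about masking with a schedule fitted to the target, or with a
confidence-based order. Finding the structure behind the success of these
adaptive samplers is a natural next step. It would also be useful to know
whether the latent variable of Theorem~\ref{ThmInverse}, whose construction
uses conditional laws given earlier guesses, can be extracted efficiently from
a trained model.

\appendix

\section{Proof of the masking bound~\eqref{EqnMaskErr}}
\label{AppMask}

Consider one masking step from time $a$ to time $b$, and put
$t_a = \sigma(a)$ and $t_b = \sigma(b)$. The coordinates of $X_b$ are
independent given $(Z,X_a)$, so that
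\begin{align*}
\TC(X_b \mid X_a) = \sum_{i=1}^d \Info(Z_i; X_{b,i} \mid X_a)
- \Info(Z; X_b \mid X_a).
\end{align*}
Recall that $\varphi(t) = \sum_i \Ent(Z_i) - h(t)$. The sum equals
$(t_b-t_a)\varphi(t_a)$, and by~\eqref{EqnDeriv} the last term equals
$\int_{t_a}^{t_b}\varphi$. We thus recover the
formula~\cite{CCL25,LZ25,Wai26a}
\begin{align*}
\TC(X_b \mid X_a) = \int_{t_a}^{t_b} (t_b - t) \, h'(t) \, dt.
\end{align*}
Now fix $t = \sigma(\lambda)$. Under a uniform shift of the grid, the distance
$v$ from $\lambda$ to the next grid point is uniform on $[0,\rho]$. Moreover,
\begin{align*}
t(1-t)(1-e^{-v}) \;\leq\; \sigma(\lambda+v) - t \;\leq\; t(1-t)(e^v-1).
\end{align*}
For $\rho \leq 1$, the mean of $1-e^{-v}$ is at least $\rho/3$, and the mean
of $e^v-1$ is at most $\rho$. Integrating against $h'(t)\,dt$ proves the
claim.

\section{Calculation for Ensemble A}
\label{AppExample}

This ensemble consists of $d/2$ independent pairs. In each pair, the outcome
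$(0,0)$ has probability $\epsilon = d^{-1/2}$, and the outcomes $(1,0)$ and
$(1,1)$ share the remaining probability equally. Both complexities are
additive over independent blocks, so it suffices to study one pair. Here
$h(t) = 2t \Info(Z_1;Z_2)$, whence $\Umass = \Info(Z_1;Z_2)/3$, which is of
order $\epsilon$.

Under the uniform reference, put $r = s^2 = \sigma(\lambda)$. By symmetry of
mutual information, $\qdens = 2\,\partial_1\partial_2 C_1$ on the diagonal.
From~\eqref{EqnKernel} we have $\dot k_\lambda \leq 6/(1-s)$, and hence
$\Jfun_\lambda(p,q) \leq 6\,(p(0)-q(0))^2/(1-s)$. The martingale
$\Prob(Z_1=0 \mid X_{\lambda,2})$ has variance
$r\epsilon^2(1-\epsilon)^2/(1-r\epsilon^2)$, whose derivative in $\lambda$ is
at most $r(1-r)\epsilon^2$. Therefore
$\qdens(\lambda) \leq 24\,\epsilon^2\sigma(\lambda)$, and the mass before time
$\lambda_* \defn 3\log(1/\epsilon)$ is $O(\epsilon^2\log(1/\epsilon))$.
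Letting $\rho \downarrow 0$ in~\eqref{EqnResidual} with $W$ constant shows
that the mass after this time is at most
\begin{align*}
\tfrac{11}{8}\,\TC(Z \mid X_{\lambda_*})
\leq \tfrac{11}{8} \Ent(Z_2 \mid X_{\lambda_*,2}) = O(\epsilon^2).
\end{align*}
Multiplying by $d/2$ shows that $\Umass(Z)$ is of order $\sqrt{d}$, while
$\Gmass_\nu(Z) = O(\log d)$.

\end{document}
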